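\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\gammab}{\bm{\gamma}}
\newcommand{\Sigmab}{\bm{\Sigma}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\asf}{\mathcal{E}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\mech}{\mathscr{P}}
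\newcommand{\sigm}{\sigma_{\rm m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Differential Privacy\\ for Deterministic PPSC Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wu, Manchester and Shi introduced a gossip algorithm that masks the values held by a network, without changing their sum, in one pass over the edges of a spanning tree. Their main privacy theorem gives a level of Laplace noise at which the output is differentially private among inputs with the same sum. Its proof rests on a case analysis of how each random number travels through the tree. We replace that analysis with one observation: the noise matrix of the algorithm is an incidence matrix, and it differs from that of the spanning tree by a unit triangular factor. It is therefore the incidence matrix of another tree, and privacy follows by shifting the noise along paths of that tree. The argument applies to every spanning tree, orientation and edge order. It recovers the original bound for a larger class of equal-sum input pairs, and expresses the exact privacy level for this class through a graph distance. The original results on the covariance and pairwise dependence of the outputs follow as well.
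\end{abstract}

\section{Introduction}

Many distributed computations reduce to finding the sum of numbers held at the nodes of a network. Gossip algorithms do this through repeated exchanges between neighbors \cite{boyd}, but the exchanged states can disclose the numbers themselves. One remedy is to perturb the states and measure the remaining disclosure by differential privacy \cite{dwork,huang}. Independent perturbations cost accuracy, which motivates perturbations that cancel across the network \cite{gupta,sabater}.

Liu, Wu, Manchester and Shi formalized such a masking step as a Privacy-Preserving-Summation-Consistent (PPSC) mechanism \cite{part1}, and realized it by gossiping in \cite{part2}. Their main quantitative privacy result is Theorem~2 of \cite{part2}, a differential privacy guarantee for the deterministic algorithm on a spanning tree. The difficulty is that a node forwards its entire state, including the noise it has already received. One must show that the noise, after all this forwarding, still covers every zero-sum direction. In \cite{part2} this takes three lemmas and three further theorems.

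In this paper we give a direct proof, using only elementary linear algebra and the form of the Laplace density. All results concern the output of the deterministic algorithm, for an arbitrary spanning tree, orientation and edge order.
\begin{itemize}
\item The noise matrix is shown, in a few lines, to be the incidence matrix of a tree. This is the only structural lemma we need.
\item Theorem~2 of \cite{part2} is deduced with its original constant, for all inputs that have the same sum and $\ell_1$ distance at most $2\delta$. For these inputs and Laplace noise of scale $v$, the exact privacy level is $\delta L/v$, where $L$ is an explicit distance in the new tree.
\item Theorems~3--5 of \cite{part2}, on the statistics of the output, are obtained from the same lemma. The dependence criteria among them are no longer needed for privacy.
\end{itemize}
Incidence matrices and noise shifts are established tools in privacy analysis \cite{dwork,haney,gupta,sabater,ren}. Our contribution is the triangular argument that makes them apply at once to this algorithm. Section~\ref{sec:discussions} gives a detailed comparison.

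Section~\ref{sec:prelim} fixes the setting and recalls three facts about trees. Section~\ref{sec:deter} describes the algorithm and states the results, and Section~\ref{sec:conclusions} concludes. Complete proofs are in the appendices. The main theorem needs only Appendices~A and~C.

\section{Preliminaries}\label{sec:prelim}

\subsection{PPSC Mechanism}

Let $\mG$ be a connected undirected graph on $\mV=\{1,\dots,n\}$, with $n\ge2$, and let node $i$ hold $\beta_i\in\R$. A PPSC mechanism \cite{part1,part2} turns $\betab=(\beta_1,\dots,\beta_n)^\top$ into an output $\betab^\sharp$ with the same sum, from which $\betab$ cannot be identified. Messages travel only along edges of $\mG$, and no node discloses its input directly. The eavesdropper considered here knows the design of the mechanism and sees $\betab^\sharp$, but does not see the messages.

\subsection{Graph Theory Preliminaries}\label{sec:graph}

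Write $\eb_1,\dots,\eb_n$ for the standard basis of $\R^n$. The \emph{incidence matrix} $\Bb$ of a list of ordered pairs $(p_t,q_t)\in\mV\times\mV$, $t=1,\dots,n-1$, has columns $\eb_{p_t}-\eb_{q_t}$. We regard the pairs as the edges of a multigraph on $\mV$, with loops allowed. The following facts are standard \cite{godsil}; we include the reasons.
\begin{itemize}
\item[(G1)] \emph{The columns of $\Bb$ are linearly independent if and only if the multigraph is a tree.} A vector is orthogonal to all columns exactly when it is constant on each component. So the rank is $n-1$ exactly when the multigraph is connected, and a connected multigraph with $n$ nodes and $n-1$ edges is a tree.
\item[(G2)] \emph{For a tree, $\Bb\Bb^\top$ is its Laplacian.} Each edge $\{p,q\}$ contributes $1$ to the entries $(p,p)$ and $(q,q)$, and $-1$ to the entries $(p,q)$ and $(q,p)$.
\item[(G3)] \emph{For a tree and any nodes $p,q$, there is $\zb$ with $\Bb\zb=\eb_p-\eb_q$ and $\|\zb\|_1=\|\zb\|_2^2=\dist(p,q)$.} Add the columns along the path from $p$ to $q$, with signs $\pm1$ chosen so that the sum telescopes.
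\end{itemize}

\section{Deterministic PPSC Gossiping}\label{sec:deter}

\subsection{The Algorithm}

Fix a spanning tree $\mT$ of $\mG$. Orient and order its edges in any way, as $\asf_t=(a_t,b_t)$ for $t=1,\dots,n-1$, and call $a_t$ the tail of $\asf_t$. Let $\gammab=(\gamma_1,\dots,\gamma_{n-1})^\top$ have i.i.d.\ entries with mean $\varrho$ and variance $\sigma_\gamma^2\in(0,\infty)$.

The algorithm of \cite{part2} starts from $\xb(0)=\betab$. In step $t$, node $a_t$ passes $x_{a_t}(t-1)-\gamma_t$ to node $b_t$, and
\[
x_{a_t}(t)=\gamma_t,\qquad x_{b_t}(t)=x_{b_t}(t-1)+x_{a_t}(t-1)-\gamma_t .
\]
No other state changes. The output is $\betab^\sharp=\mech(\betab)=\xb(n-1)$. With
\begin{equation}\label{eq:A}
\vb_t=\eb_{a_t}-\eb_{b_t},\qquad \Ab_t=\Ib-\vb_t\eb_{a_t}^\top,
\end{equation}
the step reads $\xb(t)=\Ab_t\xb(t-1)+\gamma_t\vb_t$. Hence, as in \cite{part2},
\begin{equation}\label{eq:model}
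\mech(\betab)=\Cb\betab+\Db\gammab,
\end{equation}
where $\Cb=\Ab_{n-1}\cdots\Ab_1$ and the \emph{noise matrix} $\Db\in\R^{n\times(n-1)}$ has columns $\db_t=\Ab_{n-1}\cdots\Ab_{t+1}\vb_t$. Empty products and compositions are identities.

Let $f_t:\mV\to\mV$ send $a_t$ to $b_t$ and fix all other nodes, and put $F_t=f_{n-1}\circ\dots\circ f_{t+1}$ for $0\le t\le n-1$. Since $\Ab_t\eb_i=\eb_{f_t(i)}$, we have
\begin{equation}\label{eq:columns}
\Cb\eb_i=\eb_{F_0(i)},\qquad \db_t=\eb_{F_t(a_t)}-\eb_{F_t(b_t)}.
\end{equation}
In particular, $F_0(i)$ is the node at which $\beta_i$ ends up.

\subsection{Global Dynamics Privacy}

For completeness we record the non-identifiability statement, Theorem~1 of \cite{part2}. Its original proof is already short, and we claim no simplification of it.

\begin{theorem}\label{thm:id}
For all $\betab\in\R^n$ and $c\in\R$, the inputs $\betab$ and $\betab+c\vb_1$ give the same output for every value of $\gammab$. Thus $\betab$ is not identifiable from the output, even if the edge sequence and the noise distribution are known.
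\end{theorem}

\subsection{Differential Privacy}

The output reveals the sum of the inputs, so differential privacy can hold only among inputs with the same sum.

\begin{definition}\label{def:dp}
Let $\delta>0$ and $\epsilon\ge0$.
\begin{enumerate}[(i)]
\item Inputs $\betab,\betab'$ are $\delta$-adjacent if $\1^\top\betab=\1^\top\betab'$ and $\|\betab-\betab'\|_1\le2\delta$. That is, they differ by moving a total amount of at most $\delta$ between nodes.
\item The mechanism $\mech$ is $\epsilon$-differentially private under $\delta$-adjacency if
\[
\Pr\big(\mech(\betab)\in\mR\big)\le e^{\epsilon}\Pr\big(\mech(\betab')\in\mR\big)
\]
for all $\delta$-adjacent $\betab,\betab'$ and all Borel sets $\mR\subset\R^n$.
\end{enumerate}
\end{definition}

\begin{remark}
As printed, Definition~1 of \cite{part2} requires equal sums and agreement in all coordinates but one, which forces $\betab=\betab'$. What the proof there uses is equal sums and $\|\betab-\betab'\|_1\le\delta$. Another natural reading lets one node pass an amount of at most $\delta$ to another; this is the adjacency of \cite{ren} for a fixed sum. Definition~\ref{def:dp} includes the pairs allowed by all three readings, so our sufficient conditions hold under each of them.
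\end{remark}

Let $\Sigmab$ be the covariance matrix of $\betab^\sharp$ for a fixed input. Following \cite{part2}, the \emph{graphical model} $\GM$ is the graph on $\mV$ in which distinct nodes $i,j$ are adjacent when $[\Sigmab]_{ij}\ne0$. It will turn out to be a tree. Let $\Delta(\GM)$ be its maximum degree, let $\sigm(\Db^\top\Db)$ be the smallest eigenvalue of $\Db^\top\Db$, and set
\[
L=\max_{i,j\in\mV}\ \dist_{\GM}\big(F_0(i),F_0(j)\big).
\]
Part (i) of the next result is Theorem~2 of \cite{part2}, and part (ii) sharpens it.

\begin{theorem}\label{thm:dp}
Let the $\gamma_t$ be i.i.d.\ Laplace with variance $2v^2$, where $v>0$. Then $\sigm(\Db^\top\Db)>0$, and the following hold under $\delta$-adjacency.
\begin{enumerate}[(i)]
\item The mechanism $\mech$ is $\epsilon$-differentially private whenever
\begin{equation}\label{eq:original}
\frac{\delta\sqrt{n-1}\,\Delta(\GM)}{v\,\sigm(\Db^\top\Db)}\le\epsilon .
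\end{equation}
\item It is $\epsilon$-differentially private if and only if $\delta L/v\le\epsilon$. Moreover, $L\le2/\sigm(\Db^\top\Db)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C.

\subsection{Algorithm Output Statistics}

We return to general i.i.d.\ noise of finite positive variance. Call a sequence of nodes $k_0,\dots,k_q$, with $q\ge0$, a \emph{$t$-route} if there are times $t=\tau_0<\tau_1<\dots<\tau_q<\tau_{q+1}=n$ such that
\begin{itemize}
\item[(R1)] $\asf_{\tau_h}=(k_{h-1},k_h)$ for $1\le h\le q$;
\item[(R2)] for $0\le h\le q$, no edge $\asf_s$ with $\tau_h<s<\tau_{h+1}$ has tail $k_h$.
\end{itemize}
In words, a route starts at time $t$, always leaves by the next outgoing edge, and stops when there is none. The following criterion combines Theorems~3 and~4 of \cite{part2}; Appendix~D matches it to the conditions listed there.

\begin{theorem}\label{thm:dep}
For $i\ne j$, the outputs $\beta_i^\sharp$ and $\beta_j^\sharp$ are dependent if and only if the path between $i$ and $j$ in $\mT$ has an edge $\asf_t$ whose removal splits it into two $t$-routes, one starting at $a_t$ and the other at $b_t$.
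\end{theorem}

The last result is Theorem~5 of \cite{part2}.

\begin{theorem}\label{thm:cov}
The graph $\GM$ is a tree, and its Laplacian equals $\Sigmab/\sigma_\gamma^2$.
\end{theorem}

\subsection{Examples}

\noindent{\bf Example 1.} Take the edge sequence $(5,2),(2,3),(2,1),(3,4)$ from Example~1 of \cite{part2}. By \eqref{eq:columns},
\[
\Db=[\,\eb_5-\eb_4,\ \ \eb_1-\eb_4,\ \ \eb_2-\eb_1,\ \ \eb_3-\eb_4\,],\qquad F_0(\mV)=\{1,4\}.
\]
Nodes $1$ and $4$ are adjacent in $\GM$, so $L=1$, and the exact privacy level under Laplace noise is $\delta/v$. Here $\Delta(\GM)=3$ and $\sigm(\Db^\top\Db)\approx0.519$, so the left side of \eqref{eq:original} is about $11.6\,\delta/v$.

\medskip

\noindent{\bf Example 2.} Let $\mT$ be the path with directed edges $(i,i+1)$. If the edges are used in increasing order of $i$, every input ends at node $n$, and $L=0$. The output then depends on the input only through its sum. If they are used in decreasing order, then $\GM=\mT$ and $F_0(\mV)=\{2,\dots,n\}$, so $L=n-2$. The order alone thus moves the privacy level from $0$ to $(n-2)\delta/v$.

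\subsection{Discussions}\label{sec:discussions}

The proof in \cite{part2} is the only earlier proof of Theorem~\ref{thm:dp}(i) that we know of. It first tracks individual noise terms (Lemmas~1 and~2 there) and classifies the dependent pairs of outputs (Theorems~3 and~4). It then shows that $\GM$ is a tree (Theorem~5), removes leaves to find the rank of $\Db$ (Lemma~3), and estimates a left inverse of $\Db$. We go in the opposite direction. The rank can be read off from \eqref{eq:A}, and it forces $\GM$ to be a tree. The privacy proof then needs no case analysis of edge orders, no leaf removal and no matrix inverse.

Two later works are close to ours. Wang, Liu, Manchester and Shi \cite{wang} study randomized PPSC gossiping with Gaussian noise, and include the condition $\Cb(\betab-\betab')\in{\rm range}(\Db)$ in their definition of adjacency. Ren, Wang, Yuan and Shi \cite[Theorem~2]{ren} characterize the privacy of linear mechanisms with correlated Laplace noise on an affine manifold, by a rank condition and an $\ell_1$ sensitivity. Theorem~\ref{thm:dp}(ii) can be viewed as verifying their condition and evaluating their sensitivity for this algorithm, although we do not use their theorem. In both works the needed property of the noise matrix enters as a condition; establishing it is the task of Lemma~\ref{lem:key} below.

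The other ingredients are known. Comparing shifted Laplace densities goes back to Dwork, McSherry, Nissim and Smith \cite{dwork}. When noise is added directly on the edges and never forwarded, Gupta, Gade, Chopra and Vaidya \cite{gupta} derive a Laplacian covariance from the incidence matrix, and Sabater, Bellet and Ramon \cite{sabater} spread the difference of two inputs along a spanning tree. Haney, Machanavajjhala and Ding \cite{haney} use the incidence matrix of a tree as a change of coordinates for privacy. Finally, the passage from $\mT$ to $\GM$ resembles the duals of edge-ordered graphs studied by Apostolakis and Ojakian \cite{ao}, where each edge acts as a transposition instead of merging its endpoints.

\section{Conclusions}\label{sec:conclusions}

Deterministic PPSC gossiping on a spanning tree amounts to relocating the inputs and then adding one cancelling noise pair on each edge of a second tree. This description follows from a triangularity argument. It yields the differential privacy theorem of \cite{part2}, the exact privacy level for Laplace noise and equal-sum inputs, and the output statistics. We have not treated randomized edge selection or eavesdroppers who see intermediate messages.

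\section*{Appendices}

\subsection*{A. Key Lemma}

\begin{lemma}\label{lem:key}
The matrix $\Db$ has linearly independent columns and is the incidence matrix of a tree on $\mV$. This tree is $\GM$.
\end{lemma}

\begin{proof}
By \eqref{eq:A}, applying $\Ab_s$ changes a vector by a multiple of $\vb_s$. Therefore
\[
\db_t\in\vb_t+\spn\{\vb_{t+1},\dots,\vb_{n-1}\}.
\]
So $\Db$ equals $[\vb_1,\dots,\vb_{n-1}]$ times a triangular matrix with unit diagonal. The $\vb_t$ are independent by (G1), since $\mT$ is a tree, and hence so are the $\db_t$. By \eqref{eq:columns}, $\Db$ is an incidence matrix, and by (G1) its multigraph is a tree. Finally, \eqref{eq:model} gives $\Sigmab=\sigma_\gamma^2\Db\Db^\top$, so by (G2) this tree is $\GM$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:id}}

By \eqref{eq:A}, $\Ab_1\vb_1=0$. Hence $\Cb\vb_1=0$, and the claim follows from \eqref{eq:model}. \hfill$\square$

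\subsection*{C. Proof of Theorem \ref{thm:dp}}

By Lemma~\ref{lem:key}, (G3) and \eqref{eq:columns}, for all $i,j\in\mV$ there is $\zb_{ij}\in\R^{n-1}$ with
\begin{equation}\label{eq:path}
\begin{gathered}
\Db\zb_{ij}=\eb_{F_0(i)}-\eb_{F_0(j)}=\Cb(\eb_i-\eb_j),\\
\|\zb_{ij}\|_1=\|\zb_{ij}\|_2^2=\dist_{\GM}\big(F_0(i),F_0(j)\big)\le L .
\end{gathered}
\end{equation}

\noindent\emph{Sufficiency of $\delta L/v\le\epsilon$.} Let $\betab\ne\betab'$ be $\delta$-adjacent and put $\ub=\betab-\betab'$. The positive and negative parts of $\ub$ have the same total $m\in(0,\delta]$. The weights $w_{ij}=u_i^+u_j^-/m\ge0$ therefore sum to $m$, and $\ub=\sum_{i,j}w_{ij}(\eb_i-\eb_j)$. By \eqref{eq:path}, the vector $\zb=\sum_{i,j}w_{ij}\zb_{ij}$ satisfies $\Db\zb=\Cb\ub$ and $\|\zb\|_1\le\delta L$. Changing the input is thus the same as shifting the noise:
\begin{equation}\label{eq:shift}
\mech(\betab)=\Cb\betab'+\Db(\gammab+\zb),\qquad \mech(\betab')=\Cb\betab'+\Db\gammab .
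\end{equation}
The density of $\gammab$ is $\phi(\gb)=(2v)^{1-n}\exp(-\|\gb-\varrho\1\|_1/v)$. By the triangle inequality, the density of $\gammab+\zb$ satisfies
\begin{equation}\label{eq:ratio}
\phi(\gb-\zb)\le e^{\|\zb\|_1/v}\phi(\gb).
\end{equation}
Integrating over $\{\gb:\Cb\betab'+\Db\gb\in\mR\}$ gives
\[
\Pr\big(\mech(\betab)\in\mR\big)\le e^{\delta L/v}\Pr\big(\mech(\betab')\in\mR\big).
\]

\noindent\emph{The eigenvalue bound.} Write $\sigm=\sigm(\Db^\top\Db)$, which is positive by Lemma~\ref{lem:key}. For a pair $i,j$ attaining $L$, \eqref{eq:path} gives
\[
\sigm L=\sigm\|\zb_{ij}\|_2^2\le\|\Db\zb_{ij}\|_2^2\le2 .
\]
If $n\ge3$, the tree $\GM$ has $\Delta(\GM)\ge2$, so $L\le\Delta(\GM)/\sigm$. If $n=2$, then $F_0$ is constant and $L=0$. In both cases \eqref{eq:original} implies $\delta L/v\le\epsilon$. This completes the proof of (i).

\medskip

\noindent\emph{Necessity of $\delta L/v\le\epsilon$.} Take $i,j$ attaining $L$ and inputs with $\betab-\betab'=\delta(\eb_i-\eb_j)$. They are $\delta$-adjacent, and \eqref{eq:shift} holds with $\zb=\delta\zb_{ij}$, for which $\|\zb\|_1=\delta L$. The closed set
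\[
\mS=\{\gb:\ z_t(g_t-\varrho-z_t)\ge0\ \text{ for all }t\}
\]
has positive measure. On it $|g_t-\varrho|=|g_t-\varrho-z_t|+|z_t|$ for all $t$, so \eqref{eq:ratio} is an equality. Let $\mR=\Cb\betab'+\Db\mS$. Since $\Db$ is injective, $\mR$ is closed and
\begin{align*}
\Pr\big(\mech(\betab)\in\mR\big)&=\Pr(\gammab+\zb\in\mS)=e^{\delta L/v}\Pr(\gammab\in\mS)\\
&=e^{\delta L/v}\Pr\big(\mech(\betab')\in\mR\big)>0 .
\end{align*}
Hence $\epsilon$-differential privacy requires $\epsilon\ge\delta L/v$, which completes the proof of (ii). \hfill$\square$

\subsection*{D. Proof of Theorem \ref{thm:dep}}

If $\{i,j\}$ is an edge of $\GM$, the two outputs have nonzero covariance and are dependent. Otherwise, by Lemma~\ref{lem:key}, rows $i$ and $j$ of $\Db$ have disjoint supports. The outputs are then functions of disjoint sets of the $\gamma_t$, and are independent. By \eqref{eq:columns}, dependence is thus equivalent to $\{i,j\}=\{F_t(a_t),F_t(b_t)\}$ for some $t$.

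Apply $f_{t+1},\dots,f_{n-1}$ in turn to a node $k$. The image moves in step $s$ exactly when it is at $a_s$, and then it moves along $\asf_s$. The nodes visited therefore form the unique $t$-route starting at $k$, and this route ends at $F_t(k)$. A $t$-route repeats no edge of the tree $\mT$, so it is a path. It also avoids $\asf_t$, so the $t$-routes from $a_t$ and $b_t$ lie in different components of $\mT-\asf_t$. Together with $\asf_t$, they form the path in $\mT$ between $F_t(a_t)$ and $F_t(b_t)$. Hence the condition of the theorem holds for $\asf_t$ exactly when $\{i,j\}=\{F_t(a_t),F_t(b_t)\}$. \hfill$\square$

\medskip

\noindent\emph{Correspondence with \cite{part2}.} In Theorems~3 and~4 there, we read $i^\ast$ as a node off the path. In Theorem~3(iii)a) we read $(i_0,i_1)$ as $(i_1,i_0)$, the orientation that its condition (i) prescribes. Let $i_0,\dots,i_l$ be the path between $i$ and $j$, and let $a_t=i_p$. Condition (R1) says that all edges of the path point away from $i_p$.

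If the path is directed from $i_0$ to $i_l$, the only candidate is $\asf_t=(i_0,i_1)$. Increasing times then amount to condition (i) of their Theorem~4. Condition (R2) at $i_0$, at the interior nodes and at $i_l$ is their (ii)a), b) and c), respectively.

If the path is directed in neither sense, then $0<p<l$, and (R1) is condition (i) of their Theorem~3. Increasing times amount to their (ii), with $\asf_t$ the earlier of the two path edges leaving $i_p$. Condition (R2) at $i_h$, for $h=0$, $0<h<p$, $h=p$, $p<h<l$ and $h=l$, is their (iii)a)--e), respectively.

\subsection*{E. Proof of Theorem \ref{thm:cov}}

By Lemma~\ref{lem:key}, $\GM$ is a tree with incidence matrix $\Db$. By (G2) and \eqref{eq:model}, its Laplacian is $\Db\Db^\top=\Sigmab/\sigma_\gamma^2$. \hfill$\square$

\end{document}
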